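# Optimal Span Dependence for Average-reward MDPs with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret minimization in infinite-horizon average-reward Markov decision processes (AMDPs) with general function approximation. He, Zhong and Yang (2024) proved the regret bound $\tilde O(h^{3/2}\max\{\sqrt{d_{\rm G}},\kappa_{\rm G}\}\sqrt{LT})$. Here $h$ is the span of the optimal bias function, $(d_{\rm G},\kappa_{\rm G})$ are their average-reward generalized eluder coefficients (AGEC), $L$ is a log-covering number, and $T$ is the number of steps. We give an algorithm, Reweighted Optimism with Online Tests (ROOT), with regret $\tilde O(\sqrt{h\,d_{\rm G}LT})$ plus a lower-order term, for both value-based and model-based classes. For classes of eluder dimension $d$, its regret is $\tilde O(\sqrt{dL\mathbb V_T}+hd^2L)$, where $\mathbb V_T\le hT$ measures the cumulative variance of the optimal bias function. For $k$-dimensional linear and linear Bellman complete AMDPs this gives $\tilde O(k\sqrt{hT}+hk^3)$. The leading term matches the known lower bound, and it can also be attained without knowing $h$. The algorithm needs no model of variances.

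## 1 Introduction

Average-reward MDPs model reinforcement learning problems in which the agent is never reset. Their difficulty is governed by the span $h={\rm sp}(V^*)$ of the optimal bias function. For tabular and linear mixture AMDPs, the minimax regret grows like $\sqrt{hT}$ (Zhang and Ji, 2019; Chae et al., 2024).

Less is known when one approximates value functions. He, Zhong and Yang (2024), henceforth HZY, introduced a framework that covers value-based and model-based approximation together. The regret bound of their algorithm LOOP grows like $h^{3/2}\sqrt T$. Even for linear AMDPs of dimension $k$, the best published bound we know is $\tilde O(hk^{3/2}\sqrt T)$ (Wei et al., 2021; Hong et al., 2025), while the lower bound is of order $k\sqrt{hT}$ (Wu et al., 2022).

The usual route to a $\sqrt h$ rate weights each sample by its inverse variance. In the general setting this meets two obstacles.

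- **Variances cannot be predicted.** Bellman completeness provides a model for conditional means only, so there is no class in which to regress second moments.
- **Each hypothesis has its own noise.** The regression target of a value-based hypothesis $f$ contains $V_f(s_{t+1})$. Weights suited to the hypothesis played now need not suit one tested later.

We overcome both. Our contributions are as follows.

- **Weights from a potential function.** We choose sample weights by running exponential weights over test functions. A deterministic lemma shows that they control the noise of all tests at once, and that their sum is bounded by the observed squared residuals (Lemma 5.2).
- **Variance transfer.** On the past trajectory, every hypothesis the algorithm selects has nearly the same noise as $V^*$ (Lemma 5.4). One sequence of weights therefore serves all of them.
- **Regret bounds.** We obtain the leading term $\sqrt{h\,d_{\rm G}LT}$ under AGEC (Theorem 4.1), and a variance-dependent bound under the eluder dimension (Theorem 4.2). To our knowledge, Corollary A.1 is the first minimax-optimal regret bound for linear AMDPs.

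| Algorithm | Low AGEC | Linear | Linear mixture |
|---|---|---|---|
| **ROOT (this paper)** | $\sqrt{h\,d_{\rm G}LT}$ | $k\sqrt{hT}$ | $k\sqrt{hT}$ |
| LOOP (HZY) | $h^{3/2}\max\{\sqrt{d_{\rm G}},\kappa_{\rm G}\}\sqrt{LT}$ | $(hk)^{3/2}\sqrt T$ | $(hk)^{3/2}\sqrt T$ |
| Wei et al. (2021); Hong et al. (2025) | – | $hk^{3/2}\sqrt T$ | – |
| Chae et al. (2024) | – | – | $k\sqrt{hT}$ |
| Lower bound (Wu et al., 2022) | – | $k\sqrt{hT}$ | $k\sqrt{hT}$ |

*Table 1: Leading terms of the regret for $h\ge1$, up to logarithmic factors.*

Part of the gap to LOOP is slack in its analysis. Tighter bookkeeping in the proof of HZY appears to give $\tilde O(h\sqrt{d_{\rm G}LT}+h\kappa_{\rm G})$. Our leading term is smaller than this by a further factor of $\sqrt h$, and that factor is what requires the new ideas.

### 1.1 Related Work

**Infinite-horizon average-reward MDPs.** In the tabular case, minimax rates were obtained by Zhang and Ji (2019) and Boone and Zhang (2024). Zamir et al. (2026) proved optimal variance-dependent bounds. Theorem 4.2 is an analogue of their result under function approximation, and we borrow their device for an unknown span. For linear mixture AMDPs, Wu et al. (2022) and Chae et al. (2024) reach optimal rates by regressing second moments. For linear AMDPs, Hong et al. (2025) and Hong and Tewari (2025) match the rate of Wei et al. (2021) with tractable algorithms. Chen et al. (2022) treat general model classes.

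**Function approximation in finite-horizon MDPs.** The complexity measures used here descend from Russo and Van Roy (2013), Jin et al. (2021) and Zhong et al. (2022). Optimism over a set of approximately Bellman-consistent hypotheses follows Jin et al. (2021). Agarwal et al. (2023), He et al. (2023) and Huang et al. (2023) obtain sharp horizon dependence in settings where conditional second moments can be estimated.

**Variance-adaptive confidence sets.** Zhang et al. (2021) introduced clipped tests at several scales for linear models, and Zhao et al. (2023) obtained optimal rates for linear bandits with unknown variances. For contextual bandits with a general class and unknown total variance $\Lambda$, Jia et al. (2024) and Pacchiano (2024) obtain the leading term $d\sqrt{L\Lambda}$. Our weights are what allow $\sqrt d$ in place of $d$. Our test statistics are of the betting type (Waudby-Smith and Ramdas, 2024). Lazy updating with two thresholds comes from Xiong et al. (2023) and HZY.

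## 2 Preliminaries

**Notations.** We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $\tilde O$ hides logarithmic factors. Let $a^+=\max\{a,0\}$ and ${\rm sp}(V)=\sup V-\inf V$. The map ${\rm clip}_\eta$ is the projection onto $[-\eta,\eta]$. All functions are assumed measurable.

An AMDP has a state space $\mathcal S$, a finite action set $\mathcal A$, an unknown reward $r:\mathcal S\times\mathcal A\to[-1,1]$, and an unknown kernel $\mathbb P$. At step $t$ the agent sees $s_t$, plays $a_t$, receives $r_t=r(s_t,a_t)$, and moves to $s_{t+1}\sim\mathbb P(\cdot|s_t,a_t)$. We write $\mathbb PV(s,a)$ for the mean of $V$ under $\mathbb P(\cdot|s,a)$.

**Assumption 1 (Bellman optimality equation).** There are a bounded function $Q^*$ and a constant $J^*\in[-1,1]$ with $J^*+Q^*=r+\mathbb PV^*$, where $V^*(s)=\max_aQ^*(s,a)$.

**Learning objective.** The regret is ${\rm Reg}(T)=\sum_{t=1}^T(J^*-r_t)$. We set
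$$h={\rm sp}(V^*),\qquad \mathbb V_T=\min\Big\{hT,\ \sum_{t=1}^T{\rm Var}_{s'\sim\mathbb P(\cdot|s_t,a_t)}\big[V^*(s')\big]\Big\}.$$

## 3 General Function Approximation

We use the two kinds of hypothesis class $\mathcal H$ considered by HZY. In both, a hypothesis $f$ determines a bounded function $Q_f$, a gain $J_f\in[-1,1]$, and $V_f(s)=\max_aQ_f(s,a)$. A *context* is a triple $x=(f',s,a)$, where $f'\in\mathcal H$ is the hypothesis being played. Each $f$ has a prediction $m_f(x)$ and a residual $\ell_f(x,s')$.

**Definition 1 (Value-based class).** Hypotheses are pairs $f=(Q_f,J_f)$, the true one is $f^*=(Q^*,J^*)$, and
$$m_f(x)=Q_f(s,a)+J_f,\qquad \ell_f(x,s')=m_f(x)-r(s,a)-V_f(s').$$

**Definition 2 (Model-based class).** Hypotheses are models $f=(\mathbb P_f,r_f)$, each with a solution $(Q_f,J_f)$ of its own Bellman optimality equation. The true model is $f^*$, and
$$m_f(x)=(r_f+\mathbb P_fV_{f'})(s,a),\qquad \ell_f(x,s')=m_f(x)-r(s,a)-V_{f'}(s').$$

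These residuals are the Bellman discrepancy and the value-targeted discrepancy, with which HZY instantiate their main theorem. Let $e_f(x)$ be the mean of $\ell_f(x,s')$ over $s'\sim\mathbb P(\cdot|s,a)$. In both cases $e_{f^*}=0$, and $e_f(f,s,a)$ equals the Bellman error
$$\mathcal E(f)(s,a)=(Q_f+J_f-r-\mathbb PV_f)(s,a).$$
In the value-based case, $e_f(f',s,a)=\mathcal E(f)(s,a)$ for every $f'$.

**Assumption 2 (Realizability).** $f^*\in\mathcal H$.

**Assumption 3 (Boundedness).** A number $B\ge\max\{1,h\}$ is known such that ${\rm sp}(V_f)\le B$ and $|\ell_f|\le B$ for all $f\in\mathcal H$.

**Assumption 4 (Completeness).** A class $\mathcal G\supseteq\mathcal H$ is known such that for each $f\in\mathcal H$ there is $g\in\mathcal G$ with $e_f=m_f-m_g$.

HZY work with $B=O(h)$. Assumption 4 is their generalized completeness for these two discrepancies. It is Bellman completeness for value-based classes, and it holds automatically for model-based classes with $g=f^*$.

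Let $\mathcal N$ be the size of a $1/(5T)$-cover of $\{m_g:g\in\mathcal G\}$ in the supremum norm. For $\delta\in(0,1)$, put
$$N=10T\mathcal N^2,\qquad L=3\log(4NT/\delta),\qquad \iota=\log(3BT).$$

**Lemma 3.1 (Discretization).** From $\mathcal H$ and $\mathcal G$ one can construct a set $\mathcal F\subseteq\mathcal H$ and a set $\mathcal W$ of $[-B,B]$-valued functions of the context, each of size at most $N$, such that:

1. some $f^\circ\in\mathcal F$ has $J_{f^\circ}\ge J^*-1/T$ and $\|e_{f^\circ}\|_\infty\le1/T$;
2. $0\in\mathcal W$, and each $f\in\mathcal F$ has some $w_f\in\mathcal W$ with $\|w_f-e_f\|_\infty\le1/T$.

### 3.1 Complexity Measures

**Definition 3 (AGEC of HZY, at scale $1/\sqrt T$).** The coefficients $d_{\rm G},\kappa_{\rm G}\ge1$ satisfy the following, with an absolute constant $C$, for every $n\le T$ and all contexts $x_j=(g_j,s_j,a_j)$, $j\le n$.

(i) *Bellman dominance:*
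$$\sum_je_{g_j}(x_j)\le\Big[d_{\rm G}\sum_j\sum_{i<j}e_{g_j}(x_i)^2\Big]^{1/2}+CB\min\{d_{\rm G},n\}+\frac n{\sqrt T}.$$

(ii) *Transferability:* if $\sum_{i<j}e_{g_j}(x_i)^2\le\beta$ for all $j$, then
$$\sum_je_{g_j}(x_j)^2\le\kappa_{\rm G}\beta\log T+CB^2\kappa_{\rm G}+2.$$

HZY leave the quantifier over sequences implicit. We read it as ranging over all sequences of length at most $T$, which is the form given by the eluder and elliptical-potential arguments they use to bound AGEC.

**Definition 4 (Eluder dimension).** Contexts $x_1,\dots,x_n$ form an *eluder sequence at level $\alpha$* if for each $j$ some $g\in\mathcal H$ has $\sum_{i<j}e_g(x_i)^2\le\alpha^2$ and $|e_g(x_j)|>\alpha$. Let $d\ge1$ bound the length of all eluder sequences at levels $\alpha\ge1/T$.

For value-based classes, one may take $d$ to be the average-reward Bellman eluder dimension of HZY at scale $1/T$. For model-based classes, one may take the eluder dimension of value-targeted regression (Ayoub et al., 2020).

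## 4 Reweighted Optimism with Online Tests

Write $x_t=(f_t,s_t,a_t)$ and $\ell_t(f)=\ell_f(x_t,s_{t+1})$. Let $y_t=\ell_t(f_t)$ be the observed residual of the hypothesis played. Define the grid
$$\Theta=\{2^{-j}/(10B):j=0,1,\dots,\lceil\log_2(3T)\rceil\}.$$
ROOT has three components.

**Weights.** For each pair $(\theta,\eta)\in\Theta^2$ we run a separate copy of the following recursion, starting from $A_0\equiv0$ on $\mathcal W$:
$$
\begin{aligned}
p_t(w)&\propto\exp(A_{t-1}(w)),\\
v_t&=\min\Big\{v\ge1/T:\ \mathbb E_{w\sim p_t}\big[{\rm clip}_\eta(w(x_t)/v)^2\big]\le\theta^2\Big\},\\
\psi_t(w)&={\rm clip}_\eta(w(x_t)/v_t),\\
A_t(w)&=A_{t-1}(w)+8\psi_t(w)^2y_t^2-\psi_t(w)\,w(x_t).
\end{aligned}\tag{4.1}
$$
The expectation is continuous and nonincreasing in $v$, and it is at most $B^2/v^2$. Hence $v_t$ exists and lies in $[1/T,\,60B^2T]$. The number $v_t$ takes the place of a variance estimate.

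**Tests.** A *bet* is one of the sequences $(\psi_t(w))_t$ with $(\theta,\eta,w)\in\Theta^2\times\mathcal W$, or one of the unweighted sequences $(w(x_t)/(10B^2))_t$ with $w\in\mathcal W$. Every bet $\psi$ satisfies $|\psi_t|\le1/(10B)$, and $\psi_t$ is determined before $s_{t+1}$ is drawn. The evidence against $f$ is
$$\Upsilon_t(f)=\max_{\text{bets }\psi}\ \max_{0\le n\le t}\ \sum_{i=1}^n\big(\psi_i\ell_i(f)-\psi_i^2\ell_i(f)^2\big).\tag{4.2}$$

**Lazy optimistic planning.** A hypothesis is adopted when the evidence against it is at most $2L$, and it is kept until the evidence exceeds $4L$.

> **Algorithm 1: ROOT.** For $t=1,\dots,T$:
>
> 1. If $t=1$ or $\Upsilon_{t-1}(f_{t-1})>4L$, start a new epoch: let $f_t$ maximize $J_f$ over $\mathcal C_t=\{f\in\mathcal F:\Upsilon_{t-1}(f)\le2L\}$, choosing arbitrarily if this set is empty. Otherwise set $f_t=f_{t-1}$.
> 2. Play $a_t\in\arg\max_aQ_{f_t}(s_t,a)$, and observe $r_t$ and $s_{t+1}$.
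> 3. Update (4.1) and (4.2).

The algorithm does not use $d$, $d_{\rm G}$, $\kappa_{\rm G}$ or $\mathbb V_T$. Like LOOP, it is not computationally efficient.

**Theorem 4.1 (Regret under AGEC).** Under Assumptions 1–4, with probability at least $1-\delta$, ROOT satisfies
$${\rm Reg}(T)\lesssim\sqrt{\iota\,B\,d_{\rm G}LT}+\iota^2B^2\kappa_{\rm G}(B\kappa_{\rm G}+d_{\rm G})L.\tag{4.3}$$
On the same event, Bellman dominance alone, without transferability, gives
$${\rm Reg}(T)\lesssim B\sqrt{d_{\rm G}LT}.\tag{4.4}$$

**Theorem 4.2 (Variance-dependent regret).** Under Assumptions 1–4, with probability at least $1-\delta$, ROOT satisfies
$${\rm Reg}(T)\lesssim\iota\sqrt{dL\,\mathbb V_T}+\iota^4Bd^2L.$$

When $B=O(h)$, the leading term of (4.3) improves Theorem 4.1 of HZY by a factor of at least $h$, up to logarithms. By (4.4), our guarantee is also no worse than theirs for small $T$. In Theorem 4.2, the prior bound $B$ enters the leading term only through a logarithm, and that term vanishes when transitions are deterministic. Appendix A shows that both leading terms are tight on linear AMDPs.

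## 5 Proof Overview of Regret Analysis

We state the main lemmas here. Appendix B derives the theorems from them and proves Lemmas 5.1–5.4. Appendix C proves Lemma 5.5. All the lemmas hold on a single event of probability at least $1-\delta$, defined in Appendix B.2.

Write $J_t=J_{f_t}$, $e_t(f)=e_f(x_t)$ and $\varepsilon_t=e_t(f_t)$. Let $\Delta_t=V^*(s_t)-Q^*(s_t,a_t)\ge0$. For a function $U$ on $\mathcal S$, define its noise and its drift by
$$\xi_t(U)=U(s_{t+1})-\mathbb PU(s_t,a_t),\qquad u_t(U)=U(s_t)-\mathbb PU(s_t,a_t).$$
With sums over $t\le T$, put
$$E=\sum|\varepsilon_t|,\qquad E^+=\sum\varepsilon_t^+,\qquad \Lambda=\sum\xi_t(V^*)^2,$$
$$\Gamma=\sum\big(\Delta_t+J_t-J^*+1/T\big),\qquad R=\Gamma+E+BL+\sqrt{L\Lambda}.$$
Optimism makes each term of $\Gamma$ at least $\Delta_t$. The proof bounds $R$ in terms of $\sqrt R$.

**Part 1: Reduction to the Bellman error.** Every completed epoch contributes at least $10BL$ to $E$. The cost of switching can therefore be absorbed into the Bellman error.

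**Lemma 5.1.** ${\rm Reg}(T)\lesssim R\lesssim E^++BL+\sqrt{L\Lambda}$, and $\Lambda\lesssim\mathbb V_T+B^2L$.

**Part 2: Bound over the in-sample error.** Define
$$Y=\sum_{t\le T}y_t^2,\qquad Z=\max_{t\le T}\sum_{i<t}\big(\ell_i(f_t)-y_i\big)^2.$$
The next lemma is deterministic. It says that the quadratic variation of each bet, measured with the residuals $y_t$, is paid for by that bet's own signal $\sum_t\psi_t(w)w(x_t)$.

**Lemma 5.2 (Reweighting).** For every $(\theta,\eta)\in\Theta^2$, $w\in\mathcal W$ and $t\le T$,
$$A_t(w)\le L+16\theta^2Y,\qquad\sum_{i\le T}v_i\le1+32Y+2L/\theta^2.$$

**Lemma 5.3 (In-sample error).** For all $t\le T$,
$$\sum_{i<t}e_i(f_t)^2\lesssim B^2L.\tag{5.1}$$
Moreover, there is a data-dependent pair $(\theta,\eta)\in\Theta^2$ such that, with $\varphi_i(z)=\min\{z^2/v_i,\ \eta|z|\}$,
$$\max_{t\le T}\sum_{i<t}\varphi_i(e_i(f_t))\le15L,\qquad\sum_{t\le T}v_t\lesssim Y+B^2L,\qquad\frac L{\eta^2}\lesssim Z+B^2L.\tag{5.2}$$

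Lemma 5.5 and the proofs of the theorems and of Lemma 5.4 use this pair and its weights.

**Part 3: Variance transfer.** The quantity $Z$ is the price of using the same weights for all hypotheses. It is small because $V^*-V_f$ is bounded and has little positive drift along the trajectory. The past actions need not be greedy for $f$, since a non-greedy action only lowers this drift.

**Lemma 5.4.** $Y\lesssim\Lambda+BR$ and $Z\lesssim BR$.

**Part 4: Bound over the Bellman error.** Let $\bar v_t=\max\{v_t,B\}$. Say that $i$ *conflicts with* $t$ if $i<t$ and $|e_i(f_t)|>\eta\bar v_i$.

**Lemma 5.5.**

(a) $E\lesssim\iota\sqrt{dL\sum_tv_t}+\iota^2dL/\eta$.

(b) Let $I\subseteq\{1,\dots,T\}$, and let $D\ge1$ be an integer. Suppose that for each $t\in I$, at most $D$ elements of $I$ conflict with $t$. Then
$$\sum_{t\in I}\varepsilon_t^+\lesssim\Big[\iota\,d_{\rm G}L\sum_t\bar v_t\Big]^{1/2}+\iota DBd_{\rm G}+\sqrt T.$$

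## 6 Conclusion

Realizability and completeness suffice for $\sqrt{hT}$ regret in AMDPs of low AGEC or low eluder dimension. This determines the minimax regret of linear AMDPs for large $T$, up to logarithmic factors. Our analysis uses the form of the Bellman and value-targeted discrepancies, so it does not cover every abstract discrepancy that HZY allow. It also does not recover the optimal dependence on the numbers of states and actions in tabular problems. We leave open whether the lower-order terms can be reduced, and whether the rate for linear AMDPs can be attained efficiently.

## References

- Agarwal, A., Jin, Y., and Zhang, T. (2023). VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. arXiv:2212.06069.
- Ayoub, A., Jia, Z., Szepesvári, C., Wang, M., and Yang, L. (2020). Model-based reinforcement learning with value-targeted regression. *ICML*.
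- Boone, V. and Zhang, Z. (2024). Achieving tractable minimax optimal regret in average reward MDPs. *NeurIPS*.
- Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*.
- Chae, W., Hong, K., Zhang, Y., Tewari, A., and Lee, D. (2024). Learning infinite-horizon average-reward linear mixture MDPs of bounded span. arXiv:2410.14992.
- Chen, X., Hu, J., Jin, C., Li, L., and Wang, L. (2022). Understanding domain randomization for sim-to-real transfer. *ICLR*.
- He, J., Zhao, H., Zhou, D., and Gu, Q. (2023). Nearly minimax optimal reinforcement learning for linear Markov decision processes. *ICML*.
- He, J., Zhong, H., and Yang, Z. (2024). Sample-efficient learning of infinite-horizon average-reward MDPs with general function approximation. arXiv:2404.12648.
- Hong, K., Chae, W., Zhang, Y., Lee, D., and Tewari, A. (2025). Reinforcement learning for infinite-horizon average-reward linear MDPs via approximation by discounted-reward MDPs. arXiv:2405.15050.
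- Hong, K. and Tewari, A. (2025). A computationally efficient algorithm for infinite-horizon average-reward linear MDPs. arXiv:2504.11997.
- Huang, J., Zhong, H., Wang, L., and Yang, L. F. (2023). Horizon-free and instance-dependent regret bounds for reinforcement learning with general function approximation. arXiv:2312.04464.
- Jia, Z., Qian, J., Rakhlin, A., and Wei, C.-Y. (2024). How does variance shape the regret in contextual bandits? arXiv:2410.12713.
- Jin, C., Liu, Q., and Miryoosefi, S. (2021). Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*.
- Pacchiano, A. (2024). Second order bounds for contextual bandits with function approximation. arXiv:2409.16197.
- Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *JRSS B*.
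- Wei, C.-Y., Jafarnia-Jahromi, M., Luo, H., and Jain, R. (2021). Learning infinite-horizon average-reward MDPs with linear function approximation. arXiv:2007.11849.
- Wu, Y., Zhou, D., and Gu, Q. (2022). Nearly minimax optimal regret for learning infinite-horizon average-reward MDPs with linear function approximation. arXiv:2102.07301.
- Xiong, N., Wang, Z., and Yang, Z. (2023). A general framework for sequential decision-making under adaptivity constraints. Preprint.
- Zamir, G., Zurek, M., and Chen, Y. (2026). Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.
- Zhang, Z. and Ji, X. (2019). Regret minimization for reinforcement learning by evaluating the optimal bias function. *NeurIPS*.
- Zhang, Z., Yang, J., Ji, X., and Du, S. S. (2021). Improved variance-aware confidence sets for linear bandits and linear mixture MDP. *NeurIPS*.
- Zhao, H., He, J., Zhou, D., Zhang, T., and Gu, Q. (2023). Variance-dependent regret bounds for linear bandits and reinforcement learning: Adaptivity and computational efficiency. arXiv:2302.10371.
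- Zhong, H., Xiong, W., Zheng, S., Wang, L., Wang, Z., Yang, Z., and Zhang, T. (2022). GEC: A unified framework for interactive decision making in MDP, POMDP, and beyond. Preprint.

# Appendix

## A Concrete Examples

Call an AMDP satisfying Assumption 1 *linear Bellman complete* if a known $k$-dimensional space $\mathcal L$ of bounded functions on $\mathcal S\times\mathcal A$ contains the constants, contains $Q^*$, and contains $r+\mathbb P\max_aQ(\cdot,a)$ for every $Q\in\mathcal L$. The linear AMDPs of Wei et al. (2021) are a special case, because there $r$ and every $\mathbb PV$ lie in the span of the features.

In a *linear mixture* AMDP, the pair $(\mathbb P,r)$ is a known linear function of an unknown parameter in $\mathbb R^k$.

**Corollary A.1.** For either family, each of the following holds with probability at least $1-\delta$.

(a) Given a bound $H\ge h$, ROOT has regret $\tilde O\big(k\sqrt{\mathbb V_T}+k^3(1+H)\big)$.

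(b) With no knowledge of $h$, ROOT run with $H=\sqrt T/k^2$ has regret $\tilde O\big(k\sqrt{(1+h)T}+k^4(1+h)^2\big)$.

*Proof.* (a) In the Bellman complete case, shift $Q^*$ so that $V^*$ takes values in $[0,h]$. Then $\|Q^*\|_\infty\le h+2$. Take
$$\mathcal H=\{(Q,J):Q\in\mathcal L,\ \|Q\|_\infty\le H+2,\ |J|\le1\},\qquad B=2H+6.$$
Obtain $\mathcal G$ by adding all pairs $(Q,0)$ with $Q\in\mathcal L$ and $\|Q\|_\infty\le H+3$.

In the mixture case, let $\mathcal H=\mathcal G$ consist of the models in the family whose optimality equation has a solution with $0\le V_f\le H$. Take $B=H+2$.

In both cases Assumptions 1–4 hold. All the functions $m_g$ and $e_f$ lie in the supremum-norm ball of radius $B$ in a space of dimension at most $k$. The volumetric bound gives $\mathcal N\le(1+10BT)^k$, so $L=\tilde O(k)$.

In an Auerbach basis of this space, $e_f(x)=\langle\phi(x),\omega_f\rangle$ with $\|\phi(x)\|_2\le\sqrt k$ and $\|\omega_f\|_2\le B\sqrt k$. A $k$-dimensional linear class with feature norms at most $c_1$ and parameter norms at most $c_2$ has eluder dimension $O(k\log(2+c_1c_2/\alpha))$ at scale $\alpha$ (Russo and Van Roy, 2013). Hence $d=\tilde O(k)$, and Theorem 4.2 gives (a).

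(b) We let the span bound grow with $T$, as Zamir et al. (2026) do. If $h\le\sqrt T/k^2$, apply (a). Otherwise $T<h^2k^4$, and any policy has regret at most $2T<2h^2k^4$. ∎

**Discussion.** Wu et al. (2022) construct two-state AMDPs of dimension $O(k)$ and diameter $O(H)$, hence of span $O(H)$, that are both linear and linear mixture. For $T$ large relative to $k$ and $H$, every algorithm has expected regret $\tilde\Omega(k\sqrt{HT})$ on one of them. The leading term of Corollary A.1 is therefore minimax optimal up to logarithms. Linear AMDPs have $d_{\rm G}=\tilde O(k)$ (HZY), so the leading term of (4.3) is also tight on this family.

For $h\ge1$ and $H=O(h)$, the regret in (a) is $\tilde O(k\sqrt{hT})$ once $T\ge hk^4$. Since $\min\{T,hk^3\}\le k^{3/2}\sqrt{hT}$, it is $\tilde O(k^{3/2}\sqrt{hT})$ for every $T$.

## B Proof of Main Results for ROOT

### B.1 Proof of Theorems 4.1 and 4.2

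By (5.2), Lemma 5.4 and $R\ge BL$,
$$\sum_tv_t\lesssim\Lambda+BR,\qquad1/\eta\lesssim\sqrt{BR/L}.\tag{B.1}$$
We repeatedly use that $z\le a+b\sqrt z$ implies $z\le2a+b^2$.

*Proof of Theorem 4.1.* Lemma 5.1 gives $\Lambda\lesssim BT+B^2L$. Together with (B.1), this yields $\sum_t\bar v_t\lesssim B(T+R)$. Put $M=\iota\kappa_{\rm G}B^2L$.

**Step 1: Value-based classes.** Let $\omega_i=\max_{i\le t\le T}|e_i(f_t)|$, and let $g_i\in\{f_i,\dots,f_T\}$ attain the maximum. By (5.1), $\sum_{j<i}e_j(g_i)^2\lesssim B^2L$.

Here $e_f$ does not depend on the first coordinate of the context. Transferability applied to the contexts $(g_i,s_i,a_i)$ therefore gives $\sum_i\omega_i^2\lesssim M$.

Let $I=\{i:\omega_i\le\eta B\}$. No element of $I$ conflicts with any $t$, so Lemma 5.5(b) applies with $D=1$. By (B.1), the remaining steps satisfy
$$\sum_{i\notin I}|\varepsilon_i|\le\sum_{i\notin I}\omega_i\le\frac{\sum_i\omega_i^2}{\eta B}\lesssim\iota\kappa_{\rm G}\sqrt{B^3LR}.$$

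**Step 2: Model-based classes.** Transferability and (5.1) give $\sum_t\varepsilon_t^2\lesssim M$. Here $\ell_i(f_t)-y_i=e_i(f_t)-\varepsilon_i$, so $Z\lesssim M$. By (5.2), $L/\eta^2\lesssim M$.

If $i$ conflicts with $t$, then $\varphi_i(e_i(f_t))=\eta|e_i(f_t)|>\eta^2B$. So by (5.2), Lemma 5.5(b) applies to $I=\{1,\dots,T\}$ with
$$D=\lceil15L/(\eta^2B)\rceil\lesssim\iota\kappa_{\rm G}BL.$$

**Step 3: Combining the bounds.** In either case, Lemma 5.1 now gives
$$R\lesssim\sqrt{\iota Bd_{\rm G}L(T+R)}+\iota\kappa_{\rm G}\sqrt{B^3LR}+\iota^2\kappa_{\rm G}d_{\rm G}B^2L.$$
Solving for $R$ proves (4.3).

For (4.4), apply Bellman dominance to the subsequence of steps with $\varepsilon_t>0$. By (5.1), $E^+\lesssim B\sqrt{d_{\rm G}LT}$. If $L\le T$, Lemma 5.1 gives the claim. If $L>T$, it follows from ${\rm Reg}(T)\le2T$. ∎

*Proof of Theorem 4.2.* Lemmas 5.1 and 5.5(a), together with (B.1) and $BL\le\sqrt{BLR}$, give
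$$R\lesssim\iota\sqrt{dL\Lambda}+\iota^2d\sqrt{BLR}.$$
Hence $R\lesssim\iota\sqrt{dL\Lambda}+\iota^4Bd^2L$. It remains to substitute $\Lambda\lesssim\mathbb V_T+B^2L$. ∎

### B.2 The Concentration Event, Optimism and Switching

Let $\mathbb E_t$ denote expectation given the history up to and including $a_t$. Define
$$U^f=V^*-V_f-\inf(V^*-V_f),\qquad U^*=\sup V^*-V^*.$$
We consider the following sequences of functions $U_t:\mathcal S\to[0,b]$, which we call *tracked*:

- $U_t=U^f$ for a fixed $f\in\mathcal F$, with $b=2B$;
- $U_t=U^{f_t}$, with $b=2B$;
- $U_t=U^*$, with $b=h$ (omitted if $h=0$).

Apply Lemma D.1 to the following sequences $X_t$, each bounded by $1/2$ in absolute value:

1. $\pm\psi_t\ell_t(f)$, for each bet $\psi$ and each $f\in\mathcal F$;
2. $-\mathbb PU_t(s_t,a_t)\,\xi_t(U_t)/(4b^2)$, for each tracked sequence;
3. $\xi_t(U^{f_t})/(16B)$, and $\xi_t(V^*)^2/(2B^2)$, and $-\theta\,\xi_t(V^*)$ for each $\theta\in\Theta$.

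Since $3\le|\Theta|\le4T$, the number of sequences is at most
$$2N^2(|\Theta|^2+1)+N+4+|\Theta|\le64N^2T^2.$$
Also $64N^2T^3e^{-L}\le\delta$. So with probability at least $1-\delta$, all of them satisfy
$$\sum_{t=m}^n\big(X_t-X_t^2-\mathbb E_tX_t\big)\le L\qquad\text{for all }1\le m\le n\le T.\tag{B.2}$$
We work on this event throughout. Let $K$ be the number of epochs.

**Lemma B.1.**

(i) $J_1\ge\dots\ge J_T\ge J^*-1/T$.

(ii) $K\le1+E/(10BL)$.

(iii) For every bet $\psi$ and every $t\le T$,
$$\sum_{i<t}\psi_ie_i(f_t)\le5L+2\sum_{i<t}\psi_i^2\ell_i(f_t)^2.$$

*Proof.* (i) By (B.2) and $|e_{f^\circ}|\le1/T$, we have $\Upsilon_T(f^\circ)\le L+1\le2L$. The sets $\mathcal C_t$ therefore contain $f^\circ$. They decrease in $t$ because $\Upsilon_t$ is nondecreasing.

(ii) Consider an epoch $[m,n]$ other than the last, with hypothesis $f$. Then $\Upsilon_{m-1}(f)\le2L$ and $\Upsilon_{n-1}(f)\le4L<\Upsilon_n(f)$. So some bet satisfies
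$$2L<\sum_{t=m}^n\big(\psi_t\ell_t(f)-\psi_t^2\ell_t(f)^2\big)\le L+\sum_{t=m}^n\psi_t\varepsilon_t,$$
where the second inequality is (B.2). Since $|\psi_t|\le1/(10B)$, this epoch contributes more than $10BL$ to $E$.

(iii) The algorithm ensures $\Upsilon_{t-1}(f_t)\le4L$. By (B.2) for $-\psi_i\ell_i(f)$ with $f=f_t$,
$$\sum_{i<t}\psi_ie_i(f)\le L+\sum_{i<t}\big(\psi_i\ell_i(f)+\psi_i^2\ell_i(f)^2\big)\le5L+2\sum_{i<t}\psi_i^2\ell_i(f)^2.\qquad∎$$

The next lemma is a one-sided form of the total-variance argument (compare Wu et al., 2022, and Zamir et al., 2026).

**Lemma B.2.** Suppose a tracked sequence is constant on each of $K'$ intervals that partition $\{1,\dots,n\}$. Then
$$\sum_{t\le n}\xi_t(U_t)^2\le2b^2K'+4b\sum_{t\le n}u_t(U_t)^++16b^2L.$$

*Proof.* Write $\mu_t=\mathbb PU_t(s_t,a_t)\in[0,b]$ and $\xi_t=\xi_t(U_t)$. Then
$$\xi_t^2=\big[U_t(s_{t+1})^2-U_t(s_t)^2\big]+\big[U_t(s_t)^2-\mu_t^2\big]-2\mu_t\xi_t.$$
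The first bracket telescopes on each interval, so its sum is at most $K'b^2$. The second bracket is at most $2b\,u_t(U_t)^+$. By (B.2),
$$-2\sum_{t\le n}\mu_t\xi_t\le8b^2\Big(L+\sum_{t\le n}\frac{\mu_t^2\xi_t^2}{16b^4}\Big)\le8b^2L+\frac12\sum_{t\le n}\xi_t^2.$$
Summing and rearranging proves the lemma. ∎

### B.3 Proof of Lemma 5.1

**Step 1: A drift identity.** Assumption 1 gives
$$u_t(V^*)=\Delta_t+r_t-J^*.\tag{B.3}$$
Subtracting $u_t(V_f)$ and using the definition of $\mathcal E(f)$, we get, for every $f$,
$$u_t(U^f)=\Delta_t+J_f-J^*-\mathcal E(f)(s_t,a_t)-\big[V_f(s_t)-Q_f(s_t,a_t)\big].\tag{B.4}$$
The bracket is nonnegative, and it vanishes for $f=f_t$. By Lemma B.1(i),
$$\sum_tu_t(U^{f_t})=\Gamma-1-\sum_t\varepsilon_t,\qquad\sum_tu_t(U^{f_t})^+\le\Gamma+E.$$
Write $\zeta_t=\xi_t(U^{f_t})$. Lemmas B.2 and B.1(ii) give
$$\sum_t\zeta_t^2\le8B^2K+8B(\Gamma+E)+64B^2L\lesssim BR.\tag{B.5}$$

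**Step 2: Bound over $R$.** Telescoping within epochs gives $\sum_tu_t(U^{f_t})\le2BK+\sum_t\zeta_t$. By (B.2) and (B.5),
$$\sum_t\zeta_t\le\frac{\sum_t\zeta_t^2}{16B}+16BL\le\frac{BK}2+\frac{\Gamma+E}2+20BL.$$
Since $-\sum_t\varepsilon_t=E-2E^+$, these inequalities combine to
$$\Gamma+E\le4E^++2+5BK+40BL.$$
Lemma B.1(ii) gives $5BK\le5B+E/2$. Hence $\Gamma+E\le8E^++94BL$, which is the claimed bound on $R$.

**Step 3: Bound over the regret.** For $z\in[0,4B^2T]$, let $\sigma(z)$ be the largest element of $\Theta$ not exceeding $\frac1{10}(B^2+z/L)^{-1/2}$. It exists because $\sqrt{1+4T}\le3T$, and it satisfies
$$\sigma(z)^2z\le L/100,\qquad L/\sigma(z)^2\le400(B^2L+z).\tag{B.6}$$
Summing (B.3) gives
$${\rm Reg}(T)=\sum_t\Delta_t+V^*(s_{T+1})-V^*(s_1)-\sum_t\xi_t(V^*).$$
We have $\Lambda\le B^2T$, so (B.2) gives
$$-\sum_t\xi_t(V^*)\le\sigma(\Lambda)\Lambda+L/\sigma(\Lambda)\lesssim\sqrt{L\Lambda}+BL.$$
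Since $\sum_t\Delta_t\le\Gamma$ and $h\le B$, we obtain ${\rm Reg}(T)\lesssim R$.

**Step 4: Bound over $\Lambda$.** If $h=0$, then $\Lambda=0$. Otherwise (B.3) gives $u_t(U^*)=J^*-r_t-\Delta_t\le2$, and Lemma B.2 yields $\Lambda\le8hT+18h^2L$.

The variable $X_t=\xi_t(V^*)^2/(2B^2)$ satisfies $X_t-X_t^2\ge X_t/2$. So (B.2) also gives
$$\Lambda\le2\sum_t\mathbb E_t[\xi_t(V^*)^2]+4B^2L.$$
The two bounds together give $\Lambda\lesssim\mathbb V_T+B^2L$. ∎

### B.4 Proof of Lemma 5.2

Let $\Psi_t=\log\sum_{w\in\mathcal W}\exp(A_t(w))$. Then $\Psi_0\le L$. Also $\Psi_t\ge0$, because $A_t(0)=0$.

Fix $t$ and $w$, and put $a=8\psi_t(w)^2y_t^2$ and $c=\psi_t(w)w(x_t)$. Both lie in $[0,1/10]$, so
$$e^{a-c}\le1+(a-c)+(a-c)^2\le1+2a-c/2.$$
Moreover $c\ge v_t\psi_t(w)^2$, because $|w(x_t)|\ge v_t|\psi_t(w)|$. Averaging over $w\sim p_t$ and using $\log z\le z-1$ gives
$$\Psi_t-\Psi_{t-1}\le\big(16y_t^2-v_t/2\big)\,\mathbb E_{w\sim p_t}[\psi_t(w)^2].$$
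The expectation is at most $\theta^2$. If $v_t>1/T$, it equals $\theta^2$, by continuity and the minimality of $v_t$. In both cases,
$$\Psi_t-\Psi_{t-1}\le16\theta^2y_t^2-\frac{\theta^2}2\Big(v_t-\frac1T\Big).$$
Summing and dropping the last term gives $A_t(w)\le\Psi_t\le L+16\theta^2Y$. Summing up to $T$ and using $\Psi_T\ge0$ gives the bound on $\sum_tv_t$. ∎

### B.5 Proof of Lemma 5.3

Fix $t$, let $w=w_{f_t}$, and write $w_i=w(x_i)$. Sums below are over $i<t$. Since $|w_i-e_i(f_t)|\le1/T$, Lemma B.1(iii) gives, for every bet,
$$\sum\psi_iw_i\le6L+2\sum\psi_i^2\ell_i(f_t)^2.\tag{B.7}$$

**Step 1: The unweighted bet.** Take $\psi_i=w_i/(10B^2)$ and use $|\ell_i(f_t)|\le B$. Then
$$\frac{\sum w_i^2}{10B^2}\le6L+\frac{\sum w_i^2}{50B^2}.$$
So $\sum w_i^2\le75B^2L$, and (5.1) follows.

**Step 2: The weighted bet.** Both $Y$ and $Z$ lie in $[0,4B^2T]$. Choose $\theta=\sigma(Y)$ and $\eta=\sigma(Z)$. This choice may depend on the data, because (B.7) holds for all bets simultaneously. The last two claims of (5.2) follow from (B.6) and Lemma 5.2.

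Take $\psi_i=\psi_i(w)$ for this pair, and put $\Phi=\sum\psi_iw_i=\sum\varphi_i(w_i)$. We have
$$\ell_i(f_t)^2\le2y_i^2+2(\ell_i(f_t)-y_i)^2,\qquad8\sum\psi_i^2y_i^2=A_{t-1}(w)+\Phi.$$
So (B.7), Lemma 5.2 and (B.6) give
$$\Phi\le6L+\frac{A_{t-1}(w)+\Phi}2+4\eta^2Z\le\frac\Phi2+\frac{13}2L+8\theta^2Y+4\eta^2Z\le\frac\Phi2+7L.$$
Thus $\Phi\le14L$. Each $\varphi_i$ is $2\eta$-Lipschitz, so $\sum\varphi_i(e_i(f_t))\le\Phi+2\eta\le15L$. ∎

### B.6 Proof of Lemma 5.4

**Step 1: Bound over $Y$.** For both kinds of class,
$$y_t=\varepsilon_t-\xi_t(V_{f_t})=\varepsilon_t+\zeta_t-\xi_t(V^*).$$
Since $\sum_t\varepsilon_t^2\le BE$, (B.5) gives $Y\lesssim\Lambda+BR$.

**Step 2: Comparing residuals.** Let $t$ attain the maximum defining $Z$. Put $f=f_t$ and $S=\sum_{i<t}|e_i(f)|$. We claim that
$$Z\lesssim BR+BS.\tag{B.8}$$
For model-based classes, $\ell_i(f)-y_i=e_i(f)-\varepsilon_i$, and the claim follows from $|e_f|\le B$.

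For value-based classes,
$$\ell_i(f)-y_i=e_i(f)-\varepsilon_i+\xi_i(U^f)-\zeta_i.$$
Only the term $\xi_i(U^f)$ needs a new bound. For $i<t$, Lemma B.1(i) gives $J_f\le J_i$. Dropping the nonnegative bracket in (B.4), we get
$$u_i(U^f)^+\le\big(\Delta_i+J_i-J^*+1/T\big)+|e_i(f)|.$$
Lemma B.2 holds for all constant sequences $U^f$ with $f\in\mathcal F$ at once. It therefore applies to $f=f_t$, and gives
$$\sum_{i<t}\xi_i(U^f)^2\lesssim B(\Gamma+S)+B^2L.$$
Together with (B.5), this proves (B.8).

**Step 3: Bound over $Z$.** Every real $z$ satisfies $|z|\le\sqrt{v_i\varphi_i(z)}+\varphi_i(z)/\eta$. By Cauchy–Schwarz, (5.2) and Step 1,
$$S\lesssim\sqrt{L(Y+B^2L)}+\sqrt{L(Z+B^2L)}\lesssim\sqrt{L\Lambda}+\sqrt{BLR}+\sqrt{LZ}\lesssim R+\sqrt{LZ}.$$
Hence $Z\lesssim BR+B\sqrt{LZ}$. This gives $Z\lesssim BR+B^2L\lesssim BR$. ∎

## C Proof of Results about Complexity Measures

Both parts of Lemma 5.5 distribute the steps among buckets, in the manner of Russo and Van Roy (2013).

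### C.1 Proof of Lemma 5.5(a)

Steps with $|\varepsilon_t|\le1/T$ contribute at most $1$ to $E$. Split the other steps into $O(\iota^2)$ dyadic cells. On each cell $S$, we have $|\varepsilon_t|\in(\alpha,2\alpha]$ and $v_t\in(v/2,v]$ for some $v$ and some $\alpha\in[1/T,B]$.

For $i\in S$ and real $z$, we have $\min\{z^2,\alpha^2\}\le(v+\alpha/\eta)\varphi_i(z)$. So (5.2) gives, for every $t\in S$,
$$\sum_{i\in S,\,i<t}\min\{e_i(f_t)^2,\alpha^2\}\le15L(v+\alpha/\eta).$$

Take $1+\lfloor15L(v+\alpha/\eta)/\alpha^2\rfloor$ buckets, and insert the elements of $S$ in increasing order. When $t$ arrives, some bucket contributes less than $\alpha^2$ to the sum above. No term in that bucket is truncated, so the sum of $e_i(f_t)^2$ over it is less than $\alpha^2$. Put $t$ there.

Each bucket is then an eluder sequence at level $\alpha$, and has at most $d$ elements. Therefore
$$|S|\le d+\frac{15dL}{\eta\alpha}+\frac{15dLv}{\alpha^2}.$$
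Multiply by $\alpha^2|S|$ and solve the resulting quadratic inequality in $\alpha|S|$:
$$\alpha|S|\le d\alpha+15dL/\eta+\sqrt{15dLv|S|}.$$
Here $\alpha\le B\le1/\eta$ and $v|S|\le2\sum_{t\in S}v_t$. Summing over the cells with Cauchy–Schwarz proves the claim. ∎

### C.2 Proof of Lemma 5.5(b)

Split $\{t\in I:\varepsilon_t>0\}$ into $O(\iota)$ dyadic cells, on each of which $\bar v_t\in(v/2,v]$ for some $v$. Fix a cell $S$.

If $i\in S$ precedes $t$ and does not conflict with it, then $z=e_i(f_t)$ satisfies $z^2/\bar v_i\le z^2/v_i$ and $z^2/\bar v_i\le\eta|z|$. Hence $z^2\le v\,\varphi_i(z)$.

Insert the elements of $S$ in increasing order into $2D$ buckets. When $t$ arrives, at least $D$ buckets contain no index that conflicts with $t$. By (5.2), the sum of $e_i(f_t)^2$ over all these buckets is at most $15vL$. Put $t$ in one whose sum is at most $15vL/D$.

Apply Bellman dominance to the contexts in each bucket. A bucket with $n$ elements contributes at most
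$$\sqrt{15d_{\rm G}nvL/D}+CBd_{\rm G}+n/\sqrt T$$
to $\sum_t\varepsilon_t^+$. By Cauchy–Schwarz over the $2D$ buckets, the cell contributes at most
$$\sqrt{30d_{\rm G}Lv|S|}+2CDBd_{\rm G}+|S|/\sqrt T.$$
Since $v|S|\le2\sum_{t\in S}\bar v_t$, Cauchy–Schwarz over the cells finishes the proof. ∎

## D Technical Lemmas

**Lemma D.1.** Let $X_t$ be determined by the history up to $s_{t+1}$, with $|X_t|\le1/2$. Then (B.2) holds for this sequence with probability at least $1-Te^{-L}$.

*Proof.* For $z\ge-1/2$ we have $e^{z-z^2}\le1+z$ (Cesa-Bianchi et al., 2007). Hence
$$\mathbb E_t\,e^{X_t-X_t^2}\le1+\mathbb E_tX_t\le e^{\mathbb E_tX_t}.$$
For fixed $m$, the exponential of the sum in (B.2) is therefore a nonnegative supermartingale in $n$ that starts at $1$. By Ville's inequality, it ever exceeds $e^L$ with probability at most $e^{-L}$. Take a union bound over $m$. ∎

*Proof of Lemma 3.1.* Let $\rho=1/(5T)$, and split $[-1,1]$ into $10T$ intervals of length $\rho$. Label each $f\in\mathcal H$ by a cover element within $\rho$ of $m_f$ and by the interval containing $J_f$. Let $\mathcal F$ contain one hypothesis for each label that occurs. Then $|\mathcal F|\le10T\mathcal N\le N$.

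Let $f^\circ\in\mathcal F$ share the label of $f^*$. Then $|J_{f^\circ}-J^*|\le\rho$ and $\|m_{f^\circ}-m_{f^*}\|_\infty\le2\rho$. In the model-based case this gives $\|e_{f^\circ}\|_\infty\le2\rho$. In the value-based case,
$$\|V_{f^\circ}-V^*\|_\infty\le\|Q_{f^\circ}-Q^*\|_\infty\le3\rho,$$
so $\|e_{f^\circ}\|_\infty\le5\rho=1/T$.

Let $\mathcal W$ consist of all differences of two cover elements, clipped to $[-B,B]$. It contains $0$ and has at most $\mathcal N^2$ elements. By Assumption 4 and $|e_f|\le B$, it approximates every $e_f$ within $2\rho$. ∎
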